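# The Pseudo-Marginal Method Before Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** The large-sample theory of the pseudo-marginal algorithm starts the chain at equilibrium and takes the number of particles $N$ proportional to the number of observations $T$. We ask what a finite run samples when $1\ll N\ll T$, so that the variance $\sigma^2$ of the log-likelihood estimator diverges. After $\exp(\beta^2\sigma^2/2)$ iterations, with $0<\beta<1$ and $\beta\ne1/2$, the rescaled parameter has an explicit limit law. It is centred where the prior times the $L^\beta$ norm of the likelihood estimator is largest, typically at a distance of order $1/N$ from the posterior mode. In the limit of small steps, which covers the usual random walk scaling in high dimension, this law is normal, with the posterior covariance divided by $\min(2\beta,1)$. In that limit, if $N\gg T^{1/2}$, the parameter acquires its posterior law after about $\exp(\sigma^2/8)$ iterations. We show that the chain itself needs about $\exp(\sigma^2/2)$.

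## 1 Introduction

The pseudo-marginal algorithm (Beaumont, 2003; Andrieu & Roberts, 2009) runs Metropolis–Hastings with an unbiased estimate in place of the likelihood. Schmon et al. (2021) identified its large-sample limit. When $N$ is proportional to $T$, the stationary chain converges to one with a normal target and a normal log-likelihood error of constant variance $\sigma^2$. Their recommended values of $\sigma$ lie between about 1.2 and 1.7.

An iteration then costs order $T^2$. For large data sets it is tempting to use fewer particles, since the invariant law is correct for every $N$. It is well known that the chain then becomes slow. It does not seem to have been asked which distribution it produces in the meantime.

We answer this question for Gaussian random walk proposals, under conditions that we verify for random effects models. After $M$ iterations the relevant quantity is
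$$\beta=(2\log M)^{1/2}/\sigma .$$
For $\beta>1$ the chain is at equilibrium. For $\beta<1$ it ages, meaning that its current holding time is comparable to the length of the whole run. The parameter nevertheless has a limit law, whose centre and spread behave differently.

The centre moves linearly in $\beta$, from the biased value familiar from simulated maximum likelihood to the posterior mode. The spread has a transition at $\beta=1/2$. For small steps it is that of the posterior raised to the power $2\beta$ before the transition, and that of the posterior afterwards. So the spread becomes correct at the fourth root of the mixing time. Proofs are given in the supplementary material.

## 2 The Algorithm and Its Accepted Moves

### 2.1 Background

Let $x\in\mathbb R^d$ be the parameter, centred and scaled so that the posterior is approximately $\mathcal N(0,I_d)$. Let $F_x$ be the law of the logarithm of the estimated unnormalized posterior density at $x$. We call this logarithm the *height*. It equals $-\infty$ outside the parameter space.

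From $z=(x,v)$, the algorithm proposes $x'\sim\mathcal N(x,s^2I_d)$ and $v'\sim F_{x'}$, and accepts with probability $\min(1,e^{v'-v})$. The step size $s>0$ is fixed. The usual choice is $s^2=\ell^2/d$, with $\ell$ of order one.

The chain $(X_n,V_n)$ has a kernel $P$ that is reversible for
$$\Pi(\mathrm dx,\mathrm dv)=e^vF_x(\mathrm dv)\,\mathrm dx,$$
whose normalization we denote by $\pi$. We write $a(z)$ for the acceptance probability from $z$, and $J(z,\cdot)$ for the law of a proposal given that it is accepted. The accepted states form the jump chain $(Z_k)$, with kernel $J$.

### 2.2 Literature review

Pitt et al. (2012), Doucet et al. (2015) and Sherlock et al. (2015) tune the stationary chain under a normal noise model, which Schmon et al. (2021) justify for $N\propto T$. In that model the asymptotic variance grows like $\exp(\sigma^2)$; see Sherlock (2024) for upper and lower bounds. Deligiannidis et al. (2018) allow $N\ll T$, but change the algorithm by correlating successive estimates.

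Andrieu & Vihola (2015) and Andrieu et al. (2022) bound the distance to equilibrium, the latter including lognormal noise. The exponent $\sigma^2/2$ in our mixing time is the relative entropy of the stationary noise with respect to fresh noise. Relative entropy also governs importance sampling (Chatterjee & Diaconis, 2018) and the logarithmic cutoff of the independence sampler (Brown, 2026). This exponent is therefore expected. Our main contribution is the law of the parameter before that time, which these results do not identify.

Locally, the height behaves like the energy in the glass model of Barrat & Mézard (1995). Using scaling arguments and simulation, Bertin (2003) found that the mean energy increment in that model changes sign at half the glass temperature. This is the mechanism behind our threshold $1/2$. His model has no counterpart of the parameter. Rigorous ageing results for Metropolis dynamics in a fixed random landscape include Černý & Wassmer (2017).

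Two further ideas have antecedents. Weighting a local proposal by a density produces the square of that density as the small-step invariant law (Zanella, 2020). The $1/N$ bias of simulated maximum likelihood is classical (Gouriéroux & Monfort, 1991).

## 3 Large Sample Asymptotics of a Finite Run

### 3.1 Notation and assumptions

All objects depend on $T$, and $\sigma=\sigma_T\to\infty$. Define
$$\Lambda(b,x)=\log\int e^{bv}F_x(\mathrm dv),\qquad \psi(b,x)=\Lambda(b,x)/b,\qquad F^b_x(\mathrm dv)=e^{bv-\Lambda(b,x)}F_x(\mathrm dv),$$
with $\psi(0,x)$ the mean of $F_x$. Thus $e^{\psi(b,x)}$ is the $L^b$ norm of the density estimate, and $\psi(1,\cdot)$ is the log-posterior. Gradients are with respect to $x$.

**Assumption 1.** For every $K$, eventually $\psi$ is finite and twice continuously differentiable on $\{-1\le b\le2,\ |x|\le K\sigma\}$. We have $\nabla\psi(1,0)=0$ and, uniformly on this set,
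$$\nabla^2\psi=-I_d+o(1),\qquad \partial_b\nabla\psi=o(\sigma),\qquad \partial_b^2\Lambda=\sigma^2\{1+o(1)\}.$$
For some $c_0>0$, we have $\psi(b,x)\le\psi(b,0)-c_0|x|^2$ whenever $0<b\le2$ and $|x|\ge\sigma$.

**Assumption 2.** Uniformly in $-1\le b\le2$ and $|x|\le\sigma$, the Kolmogorov distance between $F_x^b$ and the normal law with the same mean and variance is $o(1/\sigma)$.

**Assumption 3.** The chain starts at a point $X_0=o(\sigma)$ with a fresh estimate $V_0\sim F_{X_0}$.

The limiting chain of Schmon et al. (2021) satisfies Assumptions 1 and 2 as $\sigma\to\infty$, with $\psi=-|x|^2/2+(b-1)\sigma^2/2$. Section 5 treats the actual algorithm.

Let $x_b$ maximize $\psi(b,\cdot)$ over $|x|\le\sigma$, and put
$$v_b=\partial_b\Lambda(b,x_b),\qquad I(b)=bv_b-\Lambda(b,x_b),\qquad \varepsilon_b=(2\pi\sigma^2)^{-1/2}e^{-I(b)}.$$
Assumption 1 and implicit differentiation give, uniformly in $b$,
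$$|x_b|+\Big|\frac{\mathrm dx_b}{\mathrm db}\Big|=o(\sigma),\qquad \frac{\mathrm dv_b}{\mathrm db}\sim\sigma^2,\qquad \frac{\mathrm dI}{\mathrm dv_b}=b,\qquad I(b)=\frac{b^2\sigma^2}2+o(\sigma^2).\tag{1}$$
We consider run lengths $M=M_T$ with
$$\log M=\{\beta^2/2+o(1)\}\sigma^2.\tag{2}$$
For $0<\beta<1$, let $b_T\to\beta$ be the positive solution of $M\varepsilon_{b_T}=1$. Set $(x_*,v_*)=(x_{b_T},v_{b_T})$, and call $(\xi,u)=(x-x_*,v-v_*)$ the *local coordinates*.

### 3.2 Weak convergence before equilibrium

Fix $\beta\in(0,1)\setminus\{1/2\}$, and let
$$\rho=(1+\beta s^2)^{-1},\qquad \alpha=\min\{1,(1-\beta)/\beta\}.$$
Take three independent sequences:

- an autoregression with $\xi_0=x$ and $\xi_{k+1}\mid\xi_k\sim\mathcal N(\rho\xi_k,\rho s^2I_d)$;
- independent standard exponential variables $E_k$;
- a random walk $S_k$ from zero with increments distributed as $E/\max(\beta,1-\beta)-E'/\min(\beta,1-\beta)$, where $E,E'$ are independent standard exponentials.

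The walk has negative drift, so
$$R_x=\sum_{k\ge0}E_k\exp\big(\beta S_k+\beta\rho|\xi_k|^2/2\big)$$
is almost surely finite. Define the probability measure
$$\mu_{\beta,s}(\mathrm dx)\propto\exp(-\beta|x|^2/2)\,\mathbb E\big(R_x^{-\alpha}\big)\,\mathrm dx.\tag{3}$$

**Theorem 1.** *Suppose that Assumptions 1–3 and (2) hold.*

*(i) If $\beta\in(0,1)\setminus\{1/2\}$, then $X_M-x_*$ converges weakly to $\mu_{\beta,s}$. Both $V_M-v_*$ and $\log\{Ma(X_M,V_M)\}$ are bounded in probability. The total variation distance between the law of $(X_M,V_M)$ and $\pi$ tends to one.*

*(ii) If $\beta>1$, this distance tends to zero.*

The law (3) simplifies when steps are small.

**Theorem 2.** *Fix $\beta\in(0,1)\setminus\{1/2\}$. Let $s\to0$, with $d$ either fixed or tending to infinity. Under $\mu_{\beta,s}$, any fixed number of coordinates converge weakly to independent variables with law*
$$\mathcal N\Big(0,\ \frac1{\min(2\beta,1)}\Big).$$
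*For fixed $s$ and $d$, the density of $\mu_{\beta,s}$ relative to $\mathcal N(0,I_d)$ tends to infinity as $|x|\to\infty$.*

The first assertion covers $s^2=\ell^2/d$ with $\ell$ fixed and $d\to\infty$. This limit is taken after $T\to\infty$.

## 4 Outline of the Proof of Theorem 1

### 4.1 The limiting jump chain

Near height $v_b$, the law of a fresh height decays exponentially at rate $b$. As a result, the parameter and the height move independently.

**Proposition 1.** *Let $b\to\beta\in(0,1)$, and use coordinates centred at $(x_b,v_b)$. If $z_T\to(\xi,u)$, then*
$$\frac{a(z_T)}{\varepsilon_b}\to a_\beta(\xi,u)=c_\beta^{-1}\exp(-\beta u-\beta\rho|\xi|^2/2),\qquad c_\beta=\beta(1-\beta)\rho^{-d/2}.$$
*Moreover, $J(z_T,\cdot)$ converges weakly to the law $J_\beta(\xi,u;\cdot)$ of the independent pair*
$$\xi'\sim\mathcal N(\rho\xi,\rho s^2I_d),\qquad u'=u+E/\beta-E'/(1-\beta).$$

Accepted moves thus tend to raise the height below $v_{1/2}$, and to lower it above $v_{1/2}$. The autoregression has invariant law
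$$\varpi=\mathcal N\big[0,\ I_d/\{\beta(1+\rho)\}\big],$$
which accounts for the factor $2\beta$ in Theorem 2.

### 4.2 The chain at a geometric time

Fix $\lambda>0$ and put $q=(1+\lambda/M)^{-1}$. Let $\Gamma$ be independent of the chain, with $\operatorname{pr}(\Gamma\ge n)=q^n$. Define the probability measure
$$m_\lambda(\mathrm d\xi,\mathrm du)\propto\exp(\alpha\beta u-\beta|\xi|^2/2)\ \mathbb E\exp\big(-\lambda c_\beta e^{\beta u}R_\xi\big)\,\mathrm d\xi\,\mathrm du.\tag{4}$$
Integrating over $u$ shows that its first marginal is $\mu_{\beta,s}$ for every $\lambda$. The proofs also show that the normalizing constants are finite.

**Proposition 2.** *If $0<\beta<1/2$, the local coordinates of $(X_\Gamma,V_\Gamma)$ converge weakly to $m_\lambda$.*

Here the chain climbs steadily. A drift inequality controls its Green measure, and the limiting balance equation has only one admissible solution.

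**Proposition 3.** *The same conclusion holds if $1/2<\beta<1$.*

Here the chain keeps falling back to height $v_{1/2}$, where it regenerates. By reversibility, the density of its law relative to $\pi$ is proportional to the Laplace transform of the time taken to fall back. An effective resistance bound shows that only the first few moves contribute to that time.

Theorem 1(i) follows because the chain is unlikely to move during a small final fraction of the run. The resistance bound also gives Theorem 1(ii).

## 5 Random Effects Models

### 5.1 Model and estimator

Let $Y_1,Y_2,\ldots$ be independent and identically distributed. As in Schmon et al. (2021, §5), the likelihood is estimated by importance sampling:
$$\hat p(Y_{1:T}\mid\theta)=\prod_{t=1}^Tp(Y_t\mid\theta)\,\frac1N\sum_{i=1}^N\bar w(Y_t,U_{t,i},\theta).$$
The $U_{t,i}$ are independent copies of a variable $U$ whose law does not depend on $\theta$, and $\mathbb E\,\bar w(y,U,\theta)=1$. Write
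$$\varsigma^2(y,\theta)=\operatorname{var}\bar w(y,U,\theta),\qquad \varsigma^2(\theta)=\mathbb E\,\varsigma^2(Y_1,\theta).$$

**Assumption 4.** The set $\Theta$ is compact and convex. The prior density, $p(y\mid\theta)$ and $\bar w$ are positive and twice continuously differentiable in $\theta$. In addition:

(i) The suprema over $\Theta$ of the norms of $\log p(Y_1\mid\theta)$ and its first two derivatives are integrable. The function $\mathbb E\log p(Y_1\mid\theta)$ has a unique maximizer $\bar\theta$, which is interior, with negative definite Hessian $-\Sigma^{-1}$.

(ii) We have $\varsigma^2(\bar\theta)>0$, and all moments of
$$B=\sup_\theta\big(\bar w+1/\bar w+|\nabla_\theta\bar w|+\|\nabla^2_\theta\bar w\|\big)(Y_1,U,\theta)$$
are finite.

The moment condition is stronger than that of Schmon et al. (2021). It holds for logistic mixed models with bounded covariates and bounded cluster sizes when the random effect is proposed from its normal prior. In that case $B\le Ce^{C|U|}$ with $U$ standard normal.

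### 5.2 Verifying the assumptions and locating the centre

Let $\hat\theta_T$ be the posterior mode, and set
$$x=T^{1/2}\Sigma^{-1/2}(\theta-\hat\theta_T),\qquad \sigma^2=T\varsigma^2(\bar\theta)/N.$$
The proposal covariance for $\theta$ is then $s^2\Sigma/T$.

**Theorem 3.** *Let Assumption 4 hold, with $N\to\infty$ and $N/T\to0$. For almost every data sequence, Assumptions 1 and 2 hold. The parameter value $\theta_b$ corresponding to $x_b$ satisfies, uniformly in $b$,*
$$\theta_b=\hat\theta_T-\frac{1-b}{2N}\,\Sigma\,\nabla_\theta\varsigma^2(\bar\theta)+o(1/N).$$

Combining this with Theorem 1 gives the following.

**Corollary 1.** *In the setting of Theorem 3, start the chain at $\hat\theta_T$ with a fresh estimate. Let $\vartheta_M$ be its parameter after $M$ iterations, where (2) holds with $\beta\in(0,1)\setminus\{1/2\}$. Put $\mathsf b=-(1-\beta)\Sigma\nabla_\theta\varsigma^2(\bar\theta)/2$.*

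*(i) If $T^{1/2}/N\to c<\infty$, then $T^{1/2}\Sigma^{-1/2}(\vartheta_M-\hat\theta_T)$ converges weakly to $\mu_{\beta,s}$ translated by $c\Sigma^{-1/2}\mathsf b$.*

*(ii) If $T^{1/2}/N\to\infty$, then $N(\vartheta_M-\hat\theta_T)\to\mathsf b$ in probability.*

## 6 Consequences for Implementation

Table 1 summarizes the case $T^{1/2}\ll N\ll T$ in the small-step limit.

| $\log M/\sigma^2$ | Law of the parameter | State of the chain |
|---|---|---|
| between $0$ and $1/8$ | posterior to the power $2\beta$ | ageing |
| between $1/8$ and $1/2$ | posterior | ageing |
| above $1/2$ | posterior | equilibrium |

*Table 1: The three regimes of a finite run.*

In the middle regime, the endpoints of independent runs are approximately independent posterior draws. Yet each run has probability bounded away from zero of making no move in its next $M$ iterations. A correct distribution across runs is therefore no evidence that a single run has mixed.

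If $N\ll T^{1/2}$ and $\nabla_\theta\varsigma^2(\bar\theta)\ne0$, the ageing chain misses every credible ellipsoid of fixed level, with probability tending to one. It is drawn towards parameters whose likelihood is easier to estimate. Independent runs share this bias.

We have not treated the boundary values $\beta\in\{0,1/2,1\}$, and we give no rates of convergence.

# Supplementary Material

Throughout, $T$ is large, and $c,C>0$ are constants independent of $T$ that may change between lines. Let $b(v)$ be the inverse of $b\mapsto v_b$, extended continuously as a constant on each side of $[v_{-1},v_2]$. For $z=(x,v)$, put
$$r=r(z)=|x-x_{b(v)}|.$$
The symbol $\mathbb E_z$ refers to one accepted move $z'=(x',v')\sim J(z,\cdot)$, and $D=v'-v$.

Assumptions 1 and 3 give $V_0=v_0+o_p(\sigma^2)$. By conditioning, we may take the initial state to be deterministic, with $V_0=v_0+o(\sigma^2)$.

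## S1 Estimates for the Jump Chain

### S1.1 One move

**Lemma 1.** *Fix $\eta>0$.*

*(a) If $b\to\beta\in(0,2]$ and $\xi_T\to\xi$, then $\varepsilon_b^{-1}F_{x_b+\xi_T}(v_b+\mathrm du)$ converges to $e^{-\beta u-\beta|\xi|^2/2}\,\mathrm du$ on bounded intervals.*

*(b) For $\eta\le b\le2$, $j\in\mathbb R$ and all $\xi$,*
$$F_{x_b+\xi}(v_b+[j,j+1])\le C\varepsilon_b\exp(-bj-c|\xi|^2).$$
*If $|x_b+\xi|\le\sigma$, then $c$ can be replaced by $b/2-o(1)$.*

*(c) For small fixed $\delta$, $\eta\le b\le1$ and $|\xi|\le\delta\sigma$,*
$$F_{x_b+\xi}(v_b+[0,1])\ge c\varepsilon_b\exp\{-(b/2+C\delta^2)|\xi|^2\},$$
*with $c,C$ independent of $\delta$.*

*Proof.* With $x=x_b+\xi$, the definitions give
$$F_x(v_b+\mathrm du)=\exp\big[-I(b)+b\{\psi(b,x)-\psi(b,x_b)\}-bu\big]\,F_x^b(v_b+\mathrm du).$$
For $|x|\le\sigma$, Assumption 1 yields
$$\psi(b,x)-\psi(b,x_b)=-\{1/2+o(1)\}|\xi|^2,\qquad \partial_b\Lambda(b,x)-v_b=O(|\xi|^2)+o(\sigma)|\xi|.$$
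The law $F_x^b$ has mean $\partial_b\Lambda(b,x)$ and variance asymptotic to $\sigma^2$. Assumption 2 now gives (a), and also (b) for $|x|\le\sigma$. For $|x|>\sigma$, bound the tilted probability by one and use the last part of Assumption 1. The lost factor $\sigma$ is absorbed by reducing $c$.

For (c), let $b'$ solve $\partial_b\Lambda(b',x)=v_b$. Then $\sigma^2(b'-b)^2\le\{C\delta^2+o(1)\}|\xi|^2$. Tilting by $b'$ and applying Taylor's theorem gives
$$F_x(v_b+[0,1])\ge c\sigma^{-1}e^{\Lambda(b',x)-b'v_b}\ge c\sigma^{-1}e^{\Lambda(b,x)-bv_b-\sigma^2(b'-b)^2}.\qquad\square$$

*Proof of Proposition 1.* Let $\varphi$ denote the normal density. By Lemma 1(a,b) and dominated convergence, $\varepsilon_b^{-1}a(z_T)J(z_T,\cdot)$ converges weakly to the finite measure with density
$$\varphi(\xi';\xi,s^2I_d)\,e^{-\beta|\xi'|^2/2}\times e^{-\beta u'}\min(1,e^{u'-u}).$$
Its mass is $a_\beta(\xi,u)$, and its normalization is $J_\beta(\xi,u;\cdot)$. $\square$

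Summing Lemma 1(b) also shows that, for $\eta\le b\le1-\eta$ and all $x,u$,
$$a(x,v_b+u)+F_x\{[v_b+u,\infty)\}\le C\varepsilon_be^{-bu}.\tag{S1}$$

**Lemma 2.** *For $\eta\in(0,1/2)$ there are $\gamma,\delta_0,\varrho\in(0,1)$ such that, whenever $b=b(v)\in[\eta,1-\eta]$ and $r\le\delta_0\sigma$,*
$$a(z)\ge c\varepsilon_be^{-r^2},\qquad \mathbb E_z\exp\{\eta|D|/2+\gamma r(z')^2\}\le Ce^{\varrho\gamma r^2}.$$

*Proof.* Put $\xi=x-x_b$, $\xi'=x'-x_b$ and $k(t)=t/(1+ts^2)$. For $t>0$,
$$\int\varphi(\xi';\xi,s^2I_d)e^{-t|\xi'|^2/2}\,\mathrm d\xi'=(1+ts^2)^{-d/2}e^{-k(t)r^2/2}.$$
At least half of this integral comes from $|\xi'|\le2\delta_0\sigma$. Lemma 1(c) therefore gives
$$a(z)\ge c\varepsilon_b\exp\{-k(b+C\delta_0^2)r^2/2\},$$
which implies the first claim.

By (1), $|x_{b(v')}-x_b|^2\le o(1)|D|$. Hence $r(z')^2\le\{1+o(1)\}|\xi'|^2+o(1)|D|$. Fix a small $\gamma\le\eta/8$. By Lemma 1(b), the contribution of $|x'|\le\sigma$ to the expectation is at most
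$$C\exp\Big[\big\{k(b+C\delta_0^2)-k(b-2\gamma-o(1))\big\}\,r^2/2\Big].$$
Since $k'\le(1+\eta s^2/2)^{-2}<1$ on $[\eta/2,\infty)$, this has the required form for small $\delta_0$. The contribution of $|x'|>\sigma$ is at most $C\exp(-c\sigma^2+\delta_0^2\sigma^2)$, which is bounded for small $\delta_0$. $\square$

### S1.2 The climb from a fresh estimate

**Lemma 3.** *Fix $\beta_1\in(0,1/2)$. For sufficiently small $\delta>0$, let*
$$\mathcal D=\{z:\ |x|\le\delta\sigma,\ -\delta^2/4\le b(v)\le\beta_1\}.$$
*There is $C_1$ such that, with probability tending to one, the jump chain leaves $\mathcal D$ within $C_1\sigma^2$ moves, at a height above $v_{\beta_1}$. Uniformly on $\mathcal D$,*
$$\log a(z)\ge-\sigma^2\{b(v)+\delta^2/2\}^2/2-o(\sigma^2).\tag{S2}$$

*Proof.* Let $z\in\mathcal D$, and write $b=b(v)$, $x=\sigma\zeta$ and $x'=\sigma\zeta'$. Let $\bar a(x')=\int\min(1,e^{v'-v})F_{x'}(\mathrm dv')$. Uniformly for bounded $\zeta'$ and $t\in[-1,2]$,
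$$\Lambda(t,x')-tv=\sigma^2\{t^2/2-t(b+|\zeta'|^2/2)+o(1)\}.$$
Since $\min(1,e^u)\le e^{tu}$ for $0\le t\le1$,
$$\log\bar a(x')\le-\sigma^2\{h(b+|\zeta'|^2/2)+o(1)\},\qquad h(y)=\max_{0\le t\le1}(ty-t^2/2).\tag{S3}$$

For $|\zeta'|\le\delta$, let $b'=b+|\zeta'|^2/2+o(1)$ solve $\partial_b\Lambda(b',x')=v$. Then
$$F_{x'}(v+\mathrm du)=e^{\Lambda(b',x')-b'v}\,e^{-b'u}\,F^{b'}_{x'}(v+\mathrm du).\tag{S4}$$
By Assumption 2, the measure $(2\pi)^{1/2}\sigma F^{b'}_{x'}(v+\mathrm du)$ gives uniformly bounded mass to unit intervals and converges locally to Lebesgue measure. If $b'\ge0$, this gives a lower bound matching (S3). If $b'<0$, then $v$ is below the mean of $F_{x'}$, so $\bar a(x')\ge1/3$ and (S3) is again sharp.

The function
$$\Phi(\zeta')=|\zeta'-\zeta|^2/(2s^2)+h(b+|\zeta'|^2/2)$$
is strongly convex. Its minimizer satisfies $\zeta^*=\zeta/\{1+s^2h'(b+|\zeta^*|^2/2)\}$. If $|\zeta^*|\ge\delta$, the argument of $h'$ is positive, which forces $|\zeta^*|<|\zeta|\le\delta$, a contradiction. By compactness, $|\zeta^*|\le\delta-c$ on $\mathcal D$.

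Integrating over $x'$ in a unit ball around $\sigma\zeta^*$ gives $\log a(z)\ge-\sigma^2\min\Phi-o(\sigma^2)$. This proves (S2), since $\min\Phi\le\Phi(\zeta)$. Now use (S3) for $\delta<|\zeta'|\le K$, and the Gaussian proposal tail for $|\zeta'|>K$ with $K$ large. We obtain
$$J(z,\{|x'|>\delta\sigma\})\le e^{-c\sigma^2}.\tag{S5}$$

Next take $t=1/2-\beta_1$ and $\delta^2<t/4$. Consider any sequence with $z\in\mathcal D$, $|x'|\le\delta\sigma$ and $b'\to\bar b$. By (S4),
$$\mathbb E_z(e^{-tD}\mid x')\to\frac{\max(\bar b,0)(1-\bar b)}{(\bar b+t)(1-\bar b-t)}.$$
For $\bar b\le0$, the limit is zero because the numerator integral stays bounded while the normalizing integral diverges. For $\bar b>0$, it is below one because $t<1-2\bar b$. Compactness therefore gives
$$\mathbb E_z(e^{-tD};\ |x'|\le\delta\sigma)\le1-c\qquad(z\in\mathcal D).$$

By optional stopping, the probability of remaining in $\mathcal D$ for $n$ moves is at most $(1-c)^ne^{t\sigma^2}$. The probability of leaving through its bottom with $|x'|\le\delta\sigma$ is at most $\exp\{-t\delta^2\sigma^2/4+o(\sigma^2)\}$. Together with (S5), this proves the lemma. $\square$

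## S2 Proof of Proposition 2

The expectation of $q$ raised to the holding time at $z$ is
$$w(z)=\frac{Ma(z)}{\lambda+Ma(z)}.$$
By Proposition 1, $w$ converges locally uniformly, in local coordinates, to $w_\beta=a_\beta/(\lambda+a_\beta)$.

### S2.1 The limiting balance equation

**Lemma 4.** *Let $\beta<1/2$. Suppose that a measure $G$ satisfies $G=(w_\beta G)J_\beta$, that $m=(1-w_\beta)G$ has mass one, and that for some $\gamma>0$,*
$$\sup_{j\in\mathbb Z}\int_{j\le u<j+1}e^{\gamma|\xi|^2}\,\mathrm dG<\infty.$$
*Then $m=m_\lambda$.*

*Proof.* Put $G'=\sum_{k\ge1}mJ_\beta^k$ and $\bar G=G+G'$. Since $GJ_\beta=G+mJ_\beta$, the measure $\bar G$ is invariant for $J_\beta$.

Write $J_\beta=Q\otimes L$, where $Q$ is the autoregression and $L$ the random walk. The walk has nonzero drift, so its expected number of visits to a unit interval is uniformly bounded. By independence,
$$G'(|\xi|\ge K,\ j\le u<j+1)\le C\int\sup_kQ^k(\xi,\{|\xi'|\ge K\})\,\mathrm dm.$$
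Thus $\bar G$ has uniformly bounded mass on unit strips, and its restrictions to these strips are uniformly tight in $\xi$.

The Choquet–Deny (1960) theorem states that bounded continuous harmonic functions of a nonlattice random walk on $\mathbb R$ are constant. Apply it to convolutions of the $u$-marginal of $\bar G$ with continuous functions of compact support. It follows that this marginal is a multiple of Lebesgue measure.

Let $f$ be bounded and continuous, and let $g$ be continuous with compact support. Invariance gives $\bar G(f\otimes g)=\bar G(Q^nf\otimes L^ng)$. Now $Q^nf\to\varpi(f)$ locally uniformly, while $\sum_j\sup_{[j,j+1]}|L^ng|$ is bounded in $n$. The uniform tightness then gives $\bar G(f\otimes g)=\varpi(f)\bar G(1\otimes g)$. Hence $\bar G\propto\varpi(\mathrm d\xi)\,\mathrm du$.

Apply the map $G\mapsto(w_\beta G)J_\beta$ repeatedly to the identity $G=\bar G-G'$. After $n$ applications, the second term is at most $\sum_{k>n}mJ_\beta^k$, which vanishes on strips as $n\to\infty$. Time reversal in the first term gives
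$$\frac{\mathrm dG}{\mathrm d\bar G}(z)=\mathbb E\prod_{k\ge1}w_\beta(\hat Z_k),$$
where $\hat Z$ is the chain dual to $J_\beta$, started at $z=(\xi,u)$. Since $Q$ is reversible and the dual of $L$ is the reflected walk, $\hat Z_k=(\xi_k,u+S_k)$.

Finally, $1-w_\beta=\lambda w_\beta/a_\beta$ and $\varpi(\xi)/a_\beta(\xi,u)\propto e^{\beta u-\beta|\xi|^2/2}$. Integrating out the variables $E_k$ gives
$$\mathbb E\prod_{k\ge0}w_\beta(\xi_k,u+S_k)=\mathbb E\exp(-\lambda c_\beta e^{\beta u}R_\xi).\tag{S6}$$
These identities give (4) with $\alpha=1$. $\square$

### S2.2 Convergence of the Green measure

*Proof of Proposition 2.* Take $\eta=\beta/4$ and $\beta_1\in(\beta,1/2)$, with $\gamma,\delta_0,\varrho$ as in Lemma 2. We choose a small $p\le\gamma\eta/4$, and then a small $\delta<\delta_0$ in Lemma 3.

Let $\nu$ be the smaller of the exit index from $\mathcal D$ and $\lceil C_1\sigma^2\rceil$. On $\mathcal D_-=\mathcal D\cap\{b(v)<\eta\}$, (S1) and (S2) give
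$$1-w(z)\le e^{-2\eta^2\sigma^2},\qquad J(z,\{v'>v_{3\eta}\})\le e^{-2\eta^2\sigma^2}.\tag{S7}$$

*Step 1: a drift inequality.* Write $u=v-v_*$. For fixed $j$, let $W_j(z)=\exp(-p|u-j|+\gamma r^2)$. We claim that
$$\limsup_T\ \mathbb E\sum_{k<\nu}W_j(Z_k)\le C,\tag{S8}$$
with $C$ independent of $j$.

Put $g(u)=\int_{-\infty}^ue^{-p|y|}\,\mathrm dy$ and $f_j=K_0\,g(u-j)-W_j1_{\{|x|\le\delta\sigma\}}$. We have
$$g(u+D)-g(u)\ge e^{-p|u|}\big(D-pD^2e^{p|D|}\big).$$
Let $\Delta(z)=\mathbb E_z(D-pD^2e^{p|D|})$. On $\mathcal D\setminus\mathcal D_-$, Lemma 2 gives
$$e^{p|u-j|}(Jf_j-f_j)\ge K_0\Delta+e^{\gamma r^2}-Ce^{\varrho\gamma r^2},\qquad \Delta\ge-Ce^{\varrho\gamma r^2}.$$
By Proposition 1, for bounded $r$ the limiting mean of $D$ is $(1-2b)/\{b(1-b)\}$. This is bounded away from zero on $[\eta,\beta_1]$. Lemma 2 supplies uniform integrability. Hence, for small $p$, there is $c_1>0$ such that, for every $r_0$, eventually $\Delta\ge c_1$ whenever $r\le r_0$.

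Choose $K_0$ so that $K_0c_1+e^{\gamma r^2}/2\ge Ce^{\varrho\gamma r^2}$ for all $r$. Then choose $r_0$ so that $e^{\gamma r^2}/2\ge(K_0+1)Ce^{\varrho\gamma r^2}$ for $r\ge r_0$. We obtain $Jf_j-f_j\ge W_j/2$ on $\mathcal D\setminus\mathcal D_-$.

On $\mathcal D_-$, (S7) shows that each of $g(u-j)$, $W_j$ and $J(W_j1_{\{|x|\le\delta\sigma\}})$ is at most
$$Ce^{2\gamma\delta^2\sigma^2}\big(e^{-p\eta\sigma^2/2}+e^{-2\eta^2\sigma^2}\big).$$
This is exponentially small once $\delta$ is small. Thus $Jf_j-f_j\ge W_j/2-e^{-c\sigma^2}$ throughout $\mathcal D$. Since $f_j\le2K_0/p$ and $f_j(Z_0)=o(1)$, summing up to $\nu$ proves (S8).

*Step 2: tightness.* Define
$$G_T(f)=\mathbb E\sum_{k<\nu}f(Z_k)\prod_{i<k}w(Z_i).$$
The measure $(1-w)G_T$ is the law of the state at time $\Gamma$, restricted to the event that fewer than $\nu$ moves have been accepted. By (S1), a height above $v_{\beta_1}$ is proposed by time $\Gamma$ with probability at most $CM\varepsilon_{\beta_1}\to0$. Lemma 3 then shows that $(1-w)G_T$ has mass tending to one. The same union bound shows that it gives mass at most $Ce^{-b_TK}$ to $\{u>K\}$.

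The total mass of $G_T$ is $O(\sigma^2)$, so $\mathcal D_-$ is negligible by (S7). On the rest of $\mathcal D$ with $u\le0$, we have $M\varepsilon_{b(v)}\ge e^{\eta|u|}$ by (1). Lemma 2 then gives
$$1-w\le\min\big(1,Ce^{-\eta|u|+r^2}\big)\le Ce^{-\gamma\eta|u|/2+\gamma r^2/2}\le CW_0\,e^{-p|u|-\gamma r^2/2}.$$
The last bound also holds for $0\le u\le K$, with a constant depending on $K$. By (S8), the measures $(1-w)G_T$ are tight in local coordinates. Here we use that $r=|\xi|+o(1)$ when $u$ is bounded.

*Step 3: identification.* By (S8), every subsequence has a further subsequence along which $G_T$ converges vaguely to a measure $G$. This measure satisfies the mass and moment conditions of Lemma 4.

For continuous $f$ with compact support, the Markov property and Lemma 3 give $G_T(f)=G_T(wJf)+o(1)$. By Proposition 1, $wJf\to w_\beta J_\beta f$ locally uniformly. The set $\mathcal D_-$ is negligible by (S7). Elsewhere in $\mathcal D$, Lemma 2 gives
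$$|Jf|\le Ce^{-\eta|u|/2+\varrho\gamma r^2},$$
which is $o(W_0)$ as $|u|+r\to\infty$. By (S8), we may pass to the limit, obtaining $G=(w_\beta G)J_\beta$. Lemma 4 completes the proof. $\square$

## S3 Proofs of Proposition 3 and Theorem 1

### S3.1 Regeneration and a resistance bound

The definition of $P$ implies
$$\Pi(\mathrm dz)P(z,\mathrm dz')\ge\varphi(x';x,s^2I_d)\,e^{-\max(v,v')}\,\Pi(\mathrm dz)\Pi(\mathrm dz').\tag{S9}$$
Let $A=\{|x-x_{1/2}|\le1,\ 0\le v-v_{1/2}<1\}$, and let $\pi_A$ be $\pi$ conditioned on $A$. By (S9) and Lemma 1, we have $P\ge\kappa1_A\otimes\pi_A$ with $\kappa=c\varepsilon_{1/2}$. The residual kernel $P_0=P-\kappa1_A\otimes\pi_A$ is symmetric with respect to $\Pi$.

Split the chain as in Nummelin (1978), calling a transition made by $\kappa1_A\otimes\pi_A$ a regeneration. Let $\tau\ge1$ be the first regeneration time, and let $H(z)$ be the expectation of $q^\tau$ from $z$. Then
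$$H=q(P_0H+\kappa1_A)=q\kappa\sum_{n\ge0}q^nP_0^n1_A.$$
Start the chain from $\pi_A$ and decompose at the last regeneration. Its law at time $\Gamma$ is then proportional to $\sum_nq^n\pi_AP_0^n$. By symmetry, this law is
$$H\,\Pi/\Pi(H).\tag{S10}$$
By memorylessness, (S10) is also the law at time $\Gamma$ from any initial state, conditionally on $\tau\le\Gamma$.

The function $f=1-H$ solves $(I-P_0)f=\lambda H/M$. Taking the inner product with $f$ gives
$$\frac12\iint\{f(z)-f(z')\}^2\,\Pi(\mathrm dz)P(z,\mathrm dz')+\kappa\Pi(A)\,\pi_A(f)^2\le\frac{\lambda\Pi(H)}M.\tag{S11}$$

Fix $K\ge1$ and a small $\eta>0$. For integers $j$ with $b_j=b(v_{1/2}+j)\in[\eta,3/2]$, let $\pi_j$ be $\pi$ conditioned on the cell
$$\{|x-x_{b_j}|\le K,\ j\le v-v_{1/2}<j+1\}.$$
Put $\omega(b)=e^{v_b}\varepsilon_b^2$. By (S9) and Lemma 1, the measure $\Pi(\mathrm dz)P(z,\mathrm dz')$ dominates both $c_K\omega(b_j)\,\pi_j\otimes\pi_{j+1}$ and $c_K\omega(1/2)\,\pi_A\otimes\pi_0$. Also, $\kappa\Pi(A)\ge c\,\omega(1/2)$. Applying Jensen's inequality in (S11), and then the Cauchy–Schwarz inequality along the cells, gives
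$$\{\pi_j(1-H)\}^2\le C_K\frac{\lambda\Pi(H)}M\sum_{i\text{ between }0\text{ and }j}\frac1{\omega(b_i)}.\tag{S12}$$
By (1), $\log\omega$ is concave as a function of $v_b$, with derivative $1-2b$, and
$$\log\omega(b)=\log\omega(1/2)-(b-1/2)^2\sigma^2+o(\sigma^2).\tag{S13}$$

**Lemma 5.** *Let $z_T=(x,v)$ satisfy $r(z_T)=O(1)$, $b(v)\to\bar b\in(0,1)\setminus\{1/2\}$ and $M\varepsilon_{b(v)}\to\infty$. Suppose that the right side of (S12) tends to zero whenever $j=v-v_{1/2}+O(1)$. Then $H(z_T)\to1$.*

*Proof.* Outside $A$ we have $H=wJH$, and Proposition 1 gives $w(z_T)\to1$. The recentred measures $J(z_T,\cdot)$ are tight. Moreover, $J(z_T,\mathrm dz')\le Ce^{-v'}\Pi(\mathrm dz')/\varepsilon_{b(v)}$. On any fixed compact set, they are therefore bounded by a constant times a sum of boundedly many $\pi_j$, provided $K$ is large. So (S12) gives $J(1-H)(z_T)\to0$. $\square$

### S3.2 Proof of Proposition 3

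Work in local coordinates. Since $H\le w$ outside $A$, (S1) gives $H\le\min(1,Ce^{-b_Tu})$. This also holds on $A$, where $u<0$.

By Lemma 1, the measure $\Pi/(e^{v_*}\varepsilon_{b_T})$ converges vaguely to $e^{(1-\beta)u-\beta|\xi|^2/2}\,\mathrm d\xi\,\mathrm du$. After multiplication by $H$, its mass on $\mathrm d\xi\times[j,j+1]$ is at most
$$Ce^{-c|\xi|^2}\min\big\{e^{(1-b_T)j},\ e^{(1-2b_T)j}\big\}\,\mathrm d\xi.$$
This is summable because $1/2<\beta<1$. Hence these measures are tight, and $\Pi(H)/M\le C\omega(b_T)$.

Lemma 5 now shows that $H(z_T)\to1$ when $r(z_T)=O(1)$, in each of two cases.

(a) Suppose that $u\to-\infty$ and $u=o(\sigma^2)$. Concavity and (S13) give $\omega(b)\ge\omega(b_T)e^{c(v_*-v_b)}$ for $1/2\le b\le b_T$. The right side of (S12) is thus $O(e^{cu})$.

(b) Suppose that $b(v)\to\beta'\in(1-\beta,1/2)$. The right side of (S12) has $O(\sigma^2)$ terms, each exponentially small by (S13).

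Let $z_T\to(\xi,u)$. For fixed $n$, Proposition 1 shows that the first $n$ moves avoid $A$ with probability tending to one. Hence
$$H(z_T)=\mathbb E\Big\{H(Z_n)\prod_{k<n}w(Z_k)\Big\}+o(1).$$
The limiting jump chain is $(\xi_k,u+S_k)$, where the $\xi_k$ are tight and $S_k\to-\infty$. Let $T\to\infty$ and then $n\to\infty$, using (a). We find that $H(z_T)$ tends to the expression in (S6). Consequently, (S10) converges weakly to (4), with $\alpha\beta=1-\beta$.

It remains to show that $\operatorname{pr}(\tau\le\Gamma)\to1$ under Assumption 3. Choose $\beta'$ as in (b), and apply Proposition 2 with $M'=\lfloor\exp(\beta'^2\sigma^2/2)\rfloor$. At an independent geometric time of mean $M'=o(M)$, the state satisfies (b) in probability. The expectation of $H$ at that state therefore tends to one, and $\tau=o_p(M)$. $\square$

### S3.3 Proof of Theorem 1

*Part (i).* Let $(\xi^{(n)},u^{(n)})$ be the local coordinates at iteration $n$. For bounded continuous $f$, Propositions 2 and 3 give
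$$\int_0^\infty\lambda e^{-\lambda t}\,\mathbb Ef\big(\xi^{(\lfloor tM\rfloor)},u^{(\lfloor tM\rfloor)}\big)\,\mathrm dt\to m_\lambda(f)\qquad(\lambda>0).$$
Exponentials span a dense subspace of $L^1(0,\infty)$. As a function of $t$, the expectation therefore converges weak-$*$ in $L^\infty$ to a limit $p_f$. If $f$ depends only on $\xi$, then $p_f$ is the constant $\mu_{\beta,s}(f)$.

Let $\chi(u)$ be continuous and nonincreasing, equal to one for $u\le-K$ and to zero for $u\ge1-K$. By (4), the law of $u+\beta^{-1}\log\lambda$ under $m_\lambda$ does not depend on $\lambda$. Comparing Laplace transforms shows that $p_\chi(yt)$ is the limit associated with $\chi(\cdot+\beta^{-1}\log y)$. For $0<y\le1$, it follows that $p_\chi(t)\le p_\chi(yt)$ for almost every $t$. Averaging over $y$ gives, for $0<h\le1/2$,
$$\frac1h\int_{1-h}^1p_\chi(t)\,\mathrm dt\le2\int_0^1p_\chi(t)\,\mathrm dt\le2e\,m_1(\chi).$$

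For $(1-h)M\le n\le M$, (S1) gives
$$\operatorname{pr}\big\{u^{(n)}<-K\ \text{ or }\ (X_n,V_n)\ne(X_M,V_M)\big\}\le\mathbb E\chi(u^{(n)})+Che^{K}.$$
The average of the right side over these $n$ has limit superior at most $2e\,m_1(\chi)+Che^K$. This is arbitrarily small if we take $K$ large and then $h$ small. Thus $X_M-x_*$ converges weakly to $\mu_{\beta,s}$, and $V_M-v_*$ is bounded below in probability. It is bounded above in probability by (S1) and a union bound over proposals.

Proposition 1 now gives the assertion about $Ma(X_M,V_M)$. Under $\pi$, the parameter $x$ is tight, and the height has conditional law $F_x^1$. Hence $v=v_1+O_p(\sigma)$. Since $v_1-v_*\sim(1-\beta)\sigma^2$, the total variation distance tends to one.

*Part (ii).* Take $\lambda=1$. We have $\Pi(H)\le\Pi(1)\le Ce^{\Lambda(1,0)}$ and
$$\log\omega(1)=\Lambda(1,0)-\sigma^2/2+o(\sigma^2).$$
Since $\beta>1$, (S13) shows that the right side of (S12) tends to zero uniformly for $\eta\le b_j\le1+\sigma^{-1/2}$.

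Under $\pi$, we have $b(v)=1+O_p(1/\sigma)$, so $r$ is tight by (1). These cells therefore carry almost all the mass of $\pi$ when $K$ is large, and $\pi(H)\to1$. As in Section S3.2, Lemma 5 and Proposition 2 with $\beta'=1/4$ give $\tau=o_p(M)$.

The kernel $\varphi(x';x,s^2I_d)\min(e^v,e^{v'})$ is positive definite. Hence $P$ has spectrum in $[0,1]$ on $L^2(\pi)$; compare Andrieu & Vihola (2015). On that interval,
$$t^M\le\{1+M(1-t)\}^{-1}=(1-q)\sum_{k\ge0}q^kt^k.$$
Let $h_A=\mathrm d\pi_A/\mathrm d\pi$. For $n\ge M/2$, the spectral theorem and (S10) give
$$1+\|P^nh_A-1\|_{L^2(\pi)}^2=\langle h_A,P^{2n}h_A\rangle_\pi\le\frac{\pi_A(H)}{\pi(H)}\le\frac1{\pi(H)}\to1.$$
Conditioning on $\tau$ completes the proof. $\square$

## S4 Proof of Theorem 2

Put $\tilde R_x=R_xe^{-\beta\rho|x|^2/2}$, $\Psi(x)=\mathbb E\tilde R_x^{-\alpha}$ and $\beta_s=\beta(1+\alpha\rho)$. Then
$$\mu_{\beta,s}(\mathrm dx)\propto\Psi(x)\,e^{-\beta_s|x|^2/2}\,\mathrm dx.$$
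We have $\beta_s<1$, and $\beta_s\to\min(2\beta,1)$ as $s\to0$. Constants in the next two bounds are independent of $s$ and $d$.

For an upper bound, keep two terms of the series and use $|\xi_1|^2-|x|^2\ge2x^{\mathsf T}(\xi_1-x)$. This gives
$$\tilde R_x^2\ge E_0E_1\exp\{\beta S_1+\beta\rho\,x^{\mathsf T}(\xi_1-x)\}.$$
The negative part of $S_1$ has exponential rate $\alpha\beta$. The variable $x^{\mathsf T}(\xi_1-x)$ is normal, with mean and variance both $O(s^2|x|^2)$. Hence
$$\Psi(x)^{3/2}\le\mathbb E\tilde R_x^{-3\alpha/2}\le Ce^{Cs^2|x|^2}.\tag{S14}$$

For a lower bound, suppose that $|x|^2\ge d/\beta_s$. Since $\beta_s\le\beta(1+\rho)$, we have $\mathbb E|\xi_k|^2\le|x|^2$ for every $k$. For small $p>0$, the moment generating function of the noncentral chi-squared law gives
$$\mathbb E\exp\{p\beta\rho(|\xi_k|^2-|x|^2)/2\}\le e^{Cp^2|x|^2}.$$
Also $\mathbb Ee^{p\beta S_1}<1$. Subadditivity of $y\mapsto y^p$ therefore yields $\mathbb E\tilde R_x^p\le C_pe^{Cp^2|x|^2}$. By Jensen's inequality,
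$$\Psi(x)\ge c_p\,e^{-Cp|x|^2}\qquad(|x|^2\ge d/\beta_s).\tag{S15}$$
Since $p$ can be arbitrarily small and $\beta_s<1$, this proves the last assertion of the theorem.

Let $d$ be fixed and $s\to0$. Then $\xi_k\to x$ for each $k$. For small $p$, the quantity $\mathbb Ee^{p\beta|\xi_k|^2/2}$ is bounded in $k$ and $s$, so the $p$th moments of the tails of the series vanish uniformly. Thus $\tilde R_x$ converges in law to $\sum_kE_ke^{\beta S_k}$, which does not involve $x$. By (S14), $\Psi(x)$ tends to a positive constant, and dominated convergence gives the normal limit.

Finally, let $d\to\infty$ and $s\to0$. By (S15), the integral of $\Psi$ against $\mathcal N(0,I_d/\beta_s)$ is at least $e^{-o(d)}$. By (S14) and the chi-squared tail bound, its integral over $\{|\beta_s|x|^2/d-1|>\epsilon\}$ is at most $Ce^{-c_\epsilon d}$. Hence $|x|^2/d\to1/\min(2\beta,1)$ in probability under $\mu_{\beta,s}$.

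This law is spherically symmetric. We can therefore write $x=|x|\,\mathsf g/|\mathsf g|$, with $\mathsf g\sim\mathcal N(0,I_d)$ independent of $|x|$. Since $|\mathsf g|^2/d\to1$, the result follows. $\square$

## S5 Proof of Theorem 3

Fix an observation $y$, and put $W=N^{-1}\sum_i\bar w(y,U_i,\theta)$ and $\Delta=W-1$. The implied constants in the estimates for this observation are bounded by $C\,\mathbb E(B^k\mid Y_1=y)$, for some fixed $k$. Their averages over the data are therefore almost surely bounded.

The variables $\Delta$, $\nabla_\theta\Delta$ and $\nabla_\theta^2\Delta$ are centred averages. By the Marcinkiewicz–Zygmund inequality, they are $O(N^{-1/2})$ in every $L^k$. By Jensen's inequality, $W$ and $1/W$ are bounded in every $L^k$. Taylor's formula gives
$$\frac{W^b-1}b=\Delta+\frac{b-1}2\Delta^2+\Delta^3\,\mathsf r(b,W),$$
where $\mathsf r$ and its first two derivatives are bounded by $C(W+1/W)^C$.

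After at most two differentiations in $(b,\theta)$, each term of the remainder still contains at least three centred factors. Hence $\mathsf m=\mathbb E(W^b-1)/b$ equals $(b-1)\varsigma^2(y,\theta)/(2N)+O(N^{-3/2})$ in the norm of $C^2([-1,2]\times\Theta)$. Now
$$b^{-1}\log(1+b\mathsf m)=\mathsf m-\mathsf m^2\int_0^1\frac{bt}{1+tb\mathsf m}\,\mathrm dt,$$
and $1+tb\mathsf m\ge\min(1,1/\mathbb EW^{-b})$. Thus, in the same norm,
$$b^{-1}\log\mathbb EW^b=\frac{(b-1)\varsigma^2(y,\theta)}{2N}+O(N^{-3/2}).$$
Let $\ell_T$ be the unnormalized log-posterior. Summing over observations gives, almost surely and in $C^2([-1,2]\times\Theta)$,
$$\psi(b,x)=\ell_T(\theta)+\frac{b-1}{2N}\sum_{t=1}^T\varsigma^2(Y_t,\theta)+O(TN^{-3/2}).\tag{S16}$$

The uniform law of large numbers applies to $\ell_T/T$, to $T^{-1}\sum_t\varsigma^2(Y_t,\theta)$, and to their first two derivatives. It gives $\hat\theta_T\to\bar\theta$ and, by uniqueness and nondegeneracy of the maximizer,
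$$\ell_T(\theta)\le\ell_T(\hat\theta_T)-cT|\theta-\hat\theta_T|^2\qquad(\theta\in\Theta).$$
The ball $|x|\le K\sigma$ corresponds to $|\theta-\hat\theta_T|=O(N^{-1/2})$. Since $T^{1/2}/N=o(\sigma)$, differentiating (S16) proves the local conditions of Assumption 1. The last two terms of (S16) have $x$-gradient $o(\sigma)$ throughout the convex set $\Theta$. Hence
$$\psi(b,x)-\psi(b,0)\le-c|x|^2+o(\sigma)|x|,$$
which proves the global condition.

Under $F_x^b$, the height is a constant plus a sum of $T$ independent variables $\log W$, each tilted by $W^b/\mathbb EW^b$. Since $|\log W|\le|\Delta|(1+1/W)$, their third absolute central moments sum to $O(TN^{-3/2})$. The Berry–Esseen theorem bounds the Kolmogorov distance by a constant times this sum divided by $\sigma^3$. This is $O(T^{-1/2})$, which is $o(1/\sigma)$ because $N\to\infty$. Assumption 2 follows.

Finally, $\nabla\psi(b,x_b)=0$ and (S16) give
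$$x_b=\{I_d+o(1)\}\nabla\psi(b,0)=\frac{T^{1/2}}{2N}\,\Sigma^{1/2}\big\{(b-1)\nabla_\theta\varsigma^2(\bar\theta)+o(1)\big\}.$$
Returning to the original coordinates gives the expansion of $\theta_b$. $\square$
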